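\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\e}{\epsilon}
\newcommand{\minimize}{\operatornamewithlimits{minimize}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Limits on Identifying All Optima of Nonconvex\\ Stochastic Functions with Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multistart algorithm of Jaiswal and Larson aims to identify all local minima of a smooth stochastic function with finitely many local runs. It assumes of the noise only a finite variance $\sigma^2(x)$ at each point, and it allows any number $n$ of evaluations per sampled point. We determine the reach of such guarantees for independent evaluations on a cube. In dimension $d\ge2$, no method has both guarantees under this noise assumption, even if its runs may follow the exact gradient flow. For a Borel class of tail bounds on $\sigma$, both are attainable exactly when the class has a common envelope, and then $n=1$ suffices. With no envelope, a known Lipschitz constant, and no limit on runs, all local minima can be identified with $n=2$ but not with $n=1$. Finally, let the objective and its Lipschitz constant be bounded by one, and let $\{\sigma>t\}$ have relative volume at most $L/t$ for $t\ge1$, where $L\le1$. For budgets $N$ above a polynomial in $n/L$, the smallest depth of minima that can be found reliably with at most $n$ evaluations per point is of order $\bigl(L/\sqrt{n\min\{n,\log N\}}\bigr)^{1/(d+1)}$. For fixed $n$, this does not vanish as the budget grows.
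\end{abstract}

\section{Introduction}
We study what a method can guarantee when it is asked for every local minimum of
\begin{equation}\tag{SO}
\minimize_{x\in\cD}\ f(x):=\E_\xi[F(x,\xi)],\qquad \cD=[-1,1]^d,
\end{equation}
and observes independent evaluations of $F$. Let $\sigma(x)$ be the standard deviation of an evaluation at $x$.

Jaiswal and Larson~\cite{JL} proposed the multistart algorithm MANSO for this task. They state two guarantees: all local minima are identified, and only finitely many local runs are started. Their setting is unusually general in two respects. The variance need only be finite at each point, with no bound across the domain, and the number $n$ of evaluations at each sampled point is arbitrary. Both features are attractive in simulation, where the noise level can vary greatly with the input and replication is costly. In this paper we determine how much of this generality is attainable, with lower bounds that apply to adaptive and randomized methods.

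First, we characterize the noise conditions that allow both guarantees (Theorem~\ref{thm:envelope}). Let $d\ge2$. Every method that identifies all local minima whenever the variance is pointwise finite starts infinitely many runs, almost surely, on some noisy version of $\|x\|^2$. This holds with unlimited replication and with the exact gradient flow as a local solver. More generally, for a Borel class of tail bounds on $\sigma$, the two guarantees are compatible if and only if a single tail bound eventually dominates the whole class. That bound may decay arbitrarily slowly, and one evaluation at each uniformly sampled point is then enough.

Second, we give up the limit on runs and assume a known Lipschitz constant for $f$. Under pointwise finite variance, two evaluations per point then identify all local minima. One evaluation per point cannot even decide between two given quadratics (Theorem~\ref{thm:two}).

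Third, we find what every value of $n$ can achieve within a budget of $N$ evaluations (Theorems~\ref{thm:rate} and~\ref{thm:depth}). Suppose that $f$ and its Lipschitz constant are bounded by one, and that $\{\sigma>t\}$ has relative volume at most $L/t$ for $t\ge1$, where $L\le1$. Put
\begin{equation}\label{eq:Delta}
\Delta=\frac{L}{\sqrt{n\min\{n,\log N\}}}.
\end{equation}
Once $N$ exceeds a polynomial in $n/L$, the minimax $L^1$ error for $f$ is of order $\Delta$, and the shallowest minima that can be found reliably have depth of order $\Delta^{1/(d+1)}$. Thus no budget compensates for a fixed $n$. The limiting error is of order $L/n$, smaller than the usual standard error would suggest. The lower bound rests on an explicit example (Lemma~\ref{lem:sym}): for every $n$ there is a random distribution, always of mean $1$, from which $n$ draws have the same joint law as their negatives.

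Two points delimit the comparison with~\cite{JL}. The start rule there uses exact probabilities and variances, and the analysis postulates a local solver with strong properties. Our lower bounds concern methods that must learn about the noise from evaluations, as an implementation must. Also, our limit $n$ applies to all evaluations, whereas MANSO imposes it only on the sampled points.

\paragraph{Related Work}
For exact evaluations, multistart with finitely many runs goes back to Rinnooy Kan and Timmer~\cite{RT}; see also~\cite{Loc,LW}. Kiatsupaibul, Smith, and Zabinsky~\cite{KSZ} show that one observation per point suffices for global optimization under noise conditions that are uniform over the domain. The minimax bounds in~\cite{DH,PTPK,WBS} also control the noise level uniformly. Work on a common mean with very unequal variances~\cite{CV,PJL} assumes symmetric distributions, which our examples are not. We know of no earlier characterization of the noise that permits finitely many runs, and of no earlier sharp bound of the form~\eqref{eq:Delta} for an objective observed without bias.

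Several of our tools are borrowed. Hiding a mean in a rare event is due to Bahadur and Savage~\cite{BS}. Dembo and Peres~\cite{DP} study decisions with finitely many errors and show that these depend on moment conditions. Random labels on fine cells, and the use of repeated observations to measure regression error, appear in Lee and Barber~\cite{LB}. Our rule for selecting wells is a form of persistence thresholding~\cite{CGOS}. For a single draw, the phenomenon in Lemma~\ref{lem:sym} is known from the nonunique centers of the Cauchy law~\cite{PRWW}. The closest rate is in~\cite{TKV,VKVK}, where the same expression in $n$ and $N$ governs the estimation of a population of coin biases in Wasserstein distance. We share their tools of moment matching and Chebyshev polynomials. In that problem, however, matching moments forces the two populations to have the same mean. We need every component to have mean $1$ under one hypothesis and $-1$ under the other, which we obtain by linking infinitely many scales.

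Sections~\ref{sec:not} and~\ref{sec:ass} fix the model, and Section~\ref{sec:alg} states our algorithm. Section~\ref{sec:asy} treats asymptotic guarantees and Section~\ref{sec:fin} treats finite budgets. Theorems are proved where they are stated, and lemmas are proved in the appendix.

\section{Notations and Definitions}\label{sec:not}
Let $m$ be the uniform probability measure on $\cD$; integrals and $L^p$ norms refer to $m$. We write $\cB(x;r)$ for a closed Euclidean ball, $X^*$ for the set of local minimizers of $f$ relative to $\cD$, and
\[
[y]_T=\max\{-T,\min\{y,T\}\},\qquad \rho(f,g)=\int\min\{1,|f-g|\}.
\]
The \emph{cells} of level $\ell$ are the $2^{d\ell}$ congruent closed cubes that tile $\cD$. When a partition is needed, shared boundary points are assigned by a fixed rule. The operator $\Pi_\ell$ replaces a function by its averages over these cells.

A \emph{problem} is a Borel family $Q=(Q_x)_{x\in\cD}$ of distributions on $\R$. The mean $f(x)$ of $Q_x$ is its \emph{objective}. Probabilities for a method executed on $Q$ are denoted by $P_Q$.

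\begin{definition}[Methods]
In step $k$, a method chooses a point $x_k$ and receives a fresh draw from $Q_{x_k}$. It may then start finitely many runs, terminate runs, and choose a current iterate for each active run. Its choices are measurable functions of the past and of a random seed. It has \emph{effort $n$} if it never evaluates a point more than $n$ times.

An \emph{assisted} method may also start \emph{flow runs}. Such a run follows $\dot x=-\nabla f(x)$ for one unit of time per step, stopping if it would leave $\cD$. Its whole trajectory is revealed when it starts. Methods are unassisted unless we say otherwise.
\end{definition}

Any derivative-free local solver can be part of a method. We call a run \emph{permanent} if it is never terminated.

\begin{definition}[Identifying local minima]\label{def:id}
A method \emph{$\omega$-identifies} the local minima of a problem if, almost surely,
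\begin{enumerate}[label=(\roman*),nosep]
\item for each $x^*\in X^*$, some permanent run eventually stays within $\omega$ of $x^*$, and
\item each permanent run eventually stays within $\omega$ of $X^*$.
\end{enumerate}
It \emph{identifies} them if this holds for every $\omega>0$.
\end{definition}

Condition (i) follows~\cite{JL}. Condition (ii) excludes the trivial answer of a grid of motionless runs.

\begin{definition}[Profiles and envelopes]
A \emph{profile} is a nondecreasing sequence $s=(s_j)_{j\ge1}$ of positive integers. A problem \emph{obeys} $s$ if $m\{\sigma>s_j\}\le2^{-j}$ for all $j$. A profile $b$ is an \emph{envelope} of a set $\Sigma$ of profiles if every $s\in\Sigma$ satisfies $s_j\le b_j$ for all but finitely many $j$.
\end{definition}

A set $\Sigma\subseteq\N^\N$ expresses prior knowledge about the noise level. We give $\N^\N$ the product topology.

\section{Assumptions}\label{sec:ass}
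The first two assumptions are the conditions of~\cite{JL} on the objective and the noise, stated for the cube.

\begin{assumption}\label{as:f}
The objective is twice continuously differentiable and has finitely many stationary points. No stationary point or local minimizer lies on $\partial\cD$.
\end{assumption}

Consequently $f$ is Lipschitz, $X^*$ is finite and nonempty, and every local minimizer is strict.

\begin{assumption}\label{as:var}
$\sigma(x)<\infty$ for every $x\in\cD$.
\end{assumption}

Every such problem obeys some profile. Assumption~\ref{as:var} alone therefore corresponds to the set of all profiles, which has no envelope. The last assumption is used only in Section~\ref{sec:fin}.

\begin{assumption}\label{as:tail}
The objective is $1$-Lipschitz with $|f|\le1$, and for a known $L\in(0,1]$,
\begin{equation}\label{eq:tail}
m\{\sigma>t\}\le L/t\qquad\text{for all }t\ge1.
\end{equation}
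\end{assumption}

\section{Statement of the Algorithm}\label{sec:alg}
Algorithm~\ref{alg} shows that our first lower bound is sharp. It averages clipped evaluations over cells, and it acts only when an observable score certifies that the averages are accurate.

Suppose that each cell $C$ of some level carries a value $\tilde f(C)$. Order the cells by increasing value, breaking ties by a fixed rule. We call $C$ a \emph{$\delta$-leader} if no earlier cell can be reached from $C$ through a chain of successively intersecting cells, all with values at most $\tilde f(C)+3\delta$.

\begin{algorithm}[H]
\caption{Multistart from a noise envelope}\label{alg}
\textbf{Input:} a profile $b$. Set $T_j=2^jb_j^2$ and $\alpha=1/4$.

\For{$\ell=1,2,\ldots$}{
Evaluate independent uniform points, once each, until every cell of level $\ell$ has $8^\ell T_\ell^4$ new values $Y$. Keep the first $8^\ell T_\ell^4$ in each cell.

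For $j\le\ell$, let $\hat\mu_{j,\ell}$ and $\hat v_{j,\ell}$ be the step functions given by the cell averages of $[Y]_{T_j}$ and $[Y]_{T_j}^2$.

Choose $j\le\ell$ to minimize the score $\alpha_{j,\ell}=1/j+m\{\hat v_{j,\ell}>j\}$.

\If{$\alpha_{j,\ell}\le\alpha/2$}{
Set $\alpha=\alpha_{j,\ell}$ and $\delta=\alpha^{1/(3d)}$. On the finest level whose cells have measure greater than $2\sqrt\alpha$, let $\tilde f(C)$ be a median of $\hat\mu_{j,\ell}$ over $C$, and find the $\delta$-leaders.

Assign each active run to the nearest center of a leader. If this is a bijection, move the runs there. Otherwise terminate all runs and start one at the center of each leader.
}}
\end{algorithm}

We call each execution of the conditional block an \emph{update}. Iterates do not move between updates. We ignore the null event that a point is sampled twice, so the effort is one.

\section{Asymptotic Analysis}\label{sec:asy}
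We begin with two facts about the algorithm. The first holds even when an evaluation at a uniform point has no expectation.

\begin{lemma}\label{lem:score}
Let Assumptions~\ref{as:f} and~\ref{as:var} hold, and let $m\{\sigma>b_j\}\le2^{-j}$ for all large $j$. Almost surely, $\rho(\hat\mu_{j,\ell},f)\le\alpha_{j,\ell}$ for all large $j$ and all $\ell\ge j$, and $\min_{j\le\ell}\alpha_{j,\ell}\to0$ as $\ell\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:lead}
Under Assumption~\ref{as:f}, for every small $\e>0$ there is a $\delta_0>0$ with the following property. Suppose that $0<\delta<\delta_0$ and that $|\tilde f(C)-f(x)|\le\delta$ for all cells $C$ of some level and all $x\in C$. Then each ball $\cB(x^*;\e)$, $x^*\in X^*$, contains exactly one $\delta$-leader, and there are no others.
\end{lemma}

The lower bound hides extra minima in thin cones. For a unit vector $v$ and $\e\in(0,1)$, let
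\[
\cK(v,\e)=\bigl\{x\in\cD\setminus\{0\}:\ \bigl\|x/\|x\|-v\bigr\|\le\e\bigr\}.
\]

\begin{lemma}\label{lem:well}
Let $d\ge2$. There are constants $1/4<r_1<r_2<1/2$ such that every cone $\cK(v,\e)$ admits a smooth $g$ that satisfies Assumption~\ref{as:f} and equals $\|x\|^2$ outside the cone. Its stationary points are $0$, $r_1v$, and $r_2v$, and $r_2v$ is a local minimizer. Trajectories started outside the cone are the same for the gradient flows of $g$ and $\|x\|^2$.
\end{lemma}

The next lemma combines infinitely many modifications of the noise into one problem.

\begin{lemma}\label{lem:limit}
Fix a method, possibly assisted, and integers $N_0<N_1<\cdots$. Let $Q,Q^0,Q^1,\ldots$ have the same objective, and let $\cA_1,\cA_2,\ldots$ be Borel sets. Suppose that for every $j\ge1$, $Q^j=Q^{j-1}$ outside $\cA_j$, $Q=Q^j$ outside $\bigcup_{i>j}\cA_i$, and
\[
P_{Q^{j-1}}(x_k\in\cA_j\text{ for some }k\le N_{j-1})\le\e_j.
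\]
Then $P_Q(E)\ge P_{Q^j}(E)-\sum_{i>j}\e_i$ for every event $E$ determined by the first $N_j$ steps.
\end{lemma}

We also use a theorem of Kechris~\cite{Kec}. A \emph{tree} is a set of finite sequences of natural numbers that is closed under taking initial segments. A node \emph{splits} if it has infinitely many one-term extensions in the tree. The theorem says that if a Borel set $\Sigma\subseteq\N^\N$ is not eventually dominated by one sequence, then there is a nonempty tree in which every node extends to a splitting node and every infinite branch belongs to $\Sigma$. For the set of all profiles, the tree of all finite nondecreasing sequences will do.

\begin{theorem}\label{thm:envelope}
Let $d\ge2$ and let $\Sigma$ be a Borel set of profiles. Call a problem admissible if it satisfies Assumptions~\ref{as:f} and~\ref{as:var} and obeys some $s\in\Sigma$.
\begin{enumerate}[label=(\alph*),nosep]
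\item If $\Sigma$ has an envelope $b$, then on every admissible problem Algorithm~\ref{alg} identifies the local minima and almost surely starts finitely many runs.
\item If $\Sigma$ has no envelope, then every assisted method that $\frac18$-identifies the local minima of all admissible problems starts infinitely many runs, almost surely, on some admissible problem with objective $\|x\|^2$. No limit on the effort is assumed.
\end{enumerate}
In particular, (b) applies to the class defined by Assumptions~\ref{as:f} and~\ref{as:var} alone.
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:score}, there are almost surely infinitely many updates, and $\alpha\to0$. The selected index satisfies $j\ge1/\alpha$, so $\rho(\hat\mu_{j,\ell},f)\le\alpha$ at all late updates. Then $m\{|\hat\mu_{j,\ell}-f|>\sqrt\alpha\}\le\sqrt\alpha$, which is less than half the measure of a cell $C$ used in the update. Hence $\tilde f(C)$ is within $\sqrt\alpha$ of the range of $f$ on $C$. These cells have diameter $O(\alpha^{1/(2d)})$, so at all late updates
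\[
|\tilde f(C)-f(x)|\le\sqrt\alpha+O(\alpha^{1/(2d)})\le\delta\qquad(x\in C).
\]
Take a small $\e$, less than a quarter of the distance between any two local minimizers. By Lemma~\ref{lem:lead}, the leaders eventually consist of one cell in each ball $\cB(x^*;\e)$. From the next update on, the assignment of runs is a bijection that keeps each run in its ball, and no run is started or terminated. Since $\e$ is arbitrary, the runs converge to the points of $X^*$.

(b) Put $f(x)=\|x\|^2$. Take a tree as in Kechris's theorem, with a splitting node $\nu_1$. Fix disjoint nonempty open subsets $U_1,U_2,\ldots$ of the unit sphere. Let $Q^0$ be the noiseless problem for $f$, and let $N_0=1$. We construct $Q^j$, $N_j$, and splitting nodes $\nu_{j+1}$ such that $Q^j$ has objective $f$, is noiseless outside cones $\cK_1,\ldots,\cK_j$, and obeys every branch through $\nu_{j+1}$.

\emph{The cone.} Let $i_j$ be the length of $\nu_j$ plus one. There are infinitely many disjoint cones with directions in $U_j$. Their measures sum to at most $1$. Under $Q^{j-1}$, their probabilities of containing one of the first $N_{j-1}$ evaluation points sum to at most $N_{j-1}$. Choose one, $\cK_j$, with measure at most $2^{-i_j}$ and with this probability at most $2^{-j}$. Let $g_j$ be given by Lemma~\ref{lem:well}.

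\emph{A true well.} Let $G^j$ equal $Q^{j-1}$ outside $\cK_j$ and return $g_j(x)$ without noise on $\cK_j$. It has objective $g_j$ and the same $\sigma$ as $Q^{j-1}$, so it is admissible. By Definition~\ref{def:id}(i) and $r_2>1/4$, there is an $N_j>N_{j-1}$ for which the event
\[
E_j=\{\text{a flow run starts in $\cK_j$ by step $N_j$}\}\cup\{\text{an active iterate at step $N_j$ has norm above }\tfrac18\}
\]
satisfies $P_{G^j}(E_j)\ge1-2^{-j}$.

\emph{A false well.} Put $p=2^{-j}/N_j$. Let $Q^j=Q^{j-1}$ outside $\cK_j$. On $\cK_j$, let it return $g_j(x)$ with probability $1-p$ and $g_j(x)+(f(x)-g_j(x))/p$ with probability $p$. Its objective is $f$. Couple the executions on $G^j$ and $Q^j$. Unless the rare value appears, they agree until a flow run starts in $\cK_j$, and such a start by step $N_j$ makes $E_j$ occur in both. Therefore $P_{Q^j}(E_j)\ge1-2\cdot2^{-j}$.

\emph{The profile.} The standard deviation of $Q^j$ is bounded on $\cK_j$. Since $\nu_j$ splits, it has a splitting extension $\nu_{j+1}$ whose $i_j$th entry exceeds this bound. Let $s$ be a branch through $\nu_{j+1}$. If $l\le j$ and $i_l\le i$, then $\sigma\le s_{i_l}\le s_i$ on $\cK_l$. The $i_l$ are distinct, so
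\[
m\{\sigma>s_i\}\le\sum_{l:\,i_l>i}2^{-i_l}\le2^{-i}.
\]
This completes the induction.

Let $Q$ equal $Q^j$ on $\cK_j$ for each $j$, and $Q^0$ elsewhere. The same calculation shows that $Q$ obeys the branch $\bigcup_j\nu_j$, so $Q$ is admissible. Lemma~\ref{lem:limit} gives $P_Q(E_j)\ge1-3\cdot2^{-j}$, so almost surely all but finitely many $E_j$ occur. If only finitely many runs are started, then only finitely many of the disjoint cones receive a start. By Definition~\ref{def:id}(ii), all active iterates then eventually have norm at most $1/8$, and only finitely many $E_j$ occur. Hence the number of runs is almost surely infinite.
\end{proof}

All the objectives $g_j$ have the same separation between stationary points and the same lower bound on their distance from $\partial\cD$. Knowing these tolerances, as MANSO does, therefore does not help. On the other hand, very little knowledge of the noise is enough for (a). By Markov's inequality, the single choice $b_j=2^{4^j}$ satisfies the hypothesis of Lemma~\ref{lem:score} whenever $\int\log(1+\sigma)<\infty$.

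We next ask what remains possible without an envelope if the number of runs is unrestricted.

\begin{theorem}\label{thm:two}
Let $d\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item For each $\Lambda>0$, some method of effort two identifies the local minima of every problem that satisfies Assumptions~\ref{as:f} and~\ref{as:var} and has a $\Lambda$-Lipschitz objective.
\item Let $z=(1/2,0,\ldots,0)$. No method of effort one $\frac14$-identifies the local minima of all problems that satisfy Assumption~\ref{as:var} and have objective $\|x-z\|^2$ or $\|x+z\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In round $\ell$, sample $8^\ell\ell^4$ uniform points in each cell of level $\ell$, and take two evaluations $Y,Y'$ at each. For $j\le\ell$, let $\hat\mu_{j,\ell}$ and $\hat w_{j,\ell}$ be the cell averages of $[Y]_j$ and $[Y]_j[Y']_j$. Let $\mu_j(x)$ be the mean of $[Y]_j$ at $x$. By Hoeffding's inequality, each average misses its mean by more than $2^{-\ell}$ with probability at most $2\exp(-2^{\ell-1})$. There are $2\ell2^{d\ell}$ averages, so almost surely none does so for large $\ell$. Then $D_{j,\ell}=\int(\hat w_{j,\ell}-\hat\mu_{j,\ell}^2)$ satisfies
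\[
\bigl|D_{j,\ell}-\|\mu_j-\Pi_\ell\mu_j\|_2^2\bigr|\le(1+2\ell)2^{-\ell}\qquad(j\le\ell).
\]
Let $j(\ell)$ be the largest $j\le\ell$ with $D_{j,\ell}\le1/j$; the value $j=1$ always qualifies. For fixed $j$ we have $\Pi_\ell\mu_j\to\mu_j$ in $L^2$. Thus $j(\ell)\to\infty$ and $\|\hat\mu_{j(\ell),\ell}-\mu_{j(\ell)}\|_2\to0$. Since $\mu_j\to f$ pointwise, $\rho(\hat\mu_{j(\ell),\ell},f)\to0$.

From a countable dense set of $\Lambda$-Lipschitz functions, choose $f_\ell$ to minimize $\rho(\cdot,\hat\mu_{j(\ell),\ell})$ up to $1/\ell$. Then $\rho(f_\ell,f)\to0$, and the common Lipschitz bound makes the convergence uniform.

Enumerate the pairs $(\cB,\gamma)$ of a closed ball $\cB\subset\cD$ with rational center and radius and a rational $\gamma>0$. After round $\ell$, test each of the first $\ell$ pairs for $\min_{\partial\cB}f_\ell>\min_\cB f_\ell+\gamma$. If the pair passes, place its run at a minimizer of $f_\ell$ on $\cB$, starting a run if it has none. If the pair fails, terminate its run. For a permanent run, $\min_{\partial\cB}f\ge\min_\cB f+\gamma$. Its accumulation points minimize $f$ on $\cB$, so they are interior to $\cB$ and lie in $X^*$. Conversely, each $x^*\in X^*$ is the unique minimizer on some rational ball that contains it in its interior. For small $\gamma$, that pair eventually always passes, and its last run converges to $x^*$.

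(b) Suppose that such a method exists. Put $f=\|x-z\|^2$, $g=\|x+z\|^2$, and $h=g-f$. Number the runs in the order they start, and let $E(k)$ be the event that the first active run at step $k$ is within $1/4$ of $-z$. Eventually this run is the first permanent one. So the probability of $E(k)$ tends to $1$ for objective $g$ and to $0$ for objective $f$.

Let $Q^0$ be noiseless with objective $f$, and let $N_0=1$. Given $Q^{j-1}$ with objective $f$, put $p=2^{-j}/N_{j-1}$. Let $G$ return $f(x)+h(x)/p$ with probability $p$ and a draw from $Q_x^{j-1}$ otherwise. Its objective is $g$, so $P_G(E(N_j))\ge1-2^{-j}$ for some $N_j>N_{j-1}$. The evaluation points are distinct. We can therefore choose a level on which the first $N_j$ of them lie in different cells with $P_G$-probability at least $1-2^{-j}$.

Mark each cell independently with probability $p$, and let $\cA$ be the union of the marked cells. Put $q=2^{-j}/N_j$. Define $Q^\cA=Q^{j-1}$ outside $\cA$. On $\cA$, let it return $f+h/p$ with probability $1-q$ and $f-(1-q)h/(pq)$ with probability $q$. Its objective is $f$. If marks are revealed as cells are visited, the execution agrees with that on $G$ until a cell is revisited or the rare value appears. Hence
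\[
\E_\cA\Bigl[P_{Q^\cA}(E(N_j)^c)+P_{Q^{j-1}}(x_k\in\cA\text{ for some }k\le N_{j-1})\Bigr]\le3\cdot2^{-j}+pN_{j-1}=4\cdot2^{-j}.
\]
Fix a set $\cA_j$ for which the bracket is at most $4\cdot2^{-j}$, and put $Q^j=Q^{\cA_j}$.

If $x$ lies in finitely many $\cA_j$, let $Q_x$ be the eventual value of $Q_x^j$. Otherwise let $Q_x$ be the point mass at $f(x)$. Every $Q_x$ has finite support and mean $f(x)$. Lemma~\ref{lem:limit} gives $P_Q(E(N_j))\ge1-8\cdot2^{-j}\to1$, a contradiction.
\end{proof}

\section{Finite-Budget Analysis}\label{sec:fin}
Condition~\eqref{eq:tail} supplies the envelope $b_j=2^j$, so Algorithm~\ref{alg} eventually succeeds on each fixed problem. We now show that no method of bounded effort succeeds uniformly over these problems, and we determine what it can achieve. The main ingredient is the following example.

\begin{lemma}\label{lem:sym}
For every $n\ge1$ there are a distribution $\pi$ on a countable set of types $\theta$ and finitely supported distributions $R_\theta$ on $\R$ with the following properties.
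\begin{enumerate}[label=(\roman*),nosep]
\item Every $R_\theta$ has mean $1$.
\item If $\theta\sim\pi$ and, given $\theta$, the variables $Y_1,\ldots,Y_n$ are independent with law $R_\theta$, then $(Y_1,\ldots,Y_n)$ and $(-Y_1,\ldots,-Y_n)$ have the same law.
\item $\pi\{\theta:\int y^2\,R_\theta(dy)>t^2\}\le36n/t$ for all $t>0$.
\end{enumerate}
\end{lemma}

For the matching upper bound, we use $n-1$ evaluations at a point to weight the remaining one. The weight suppresses, in expectation, points at which large values are too likely.

\begin{lemma}\label{lem:weight}
Let $n\ge1$ and $N\ge3$. There are a number $R\in[1,n]$ with $R^2\ge n\min\{n,\log N\}/32$ and a function $W$ of $n-1$ bits with $|W|\le6N^{1/4}$, such that the mean $\kappa(a)$ of $W$ on independent Bernoulli$(a)$ bits satisfies
\[
0\le\kappa(a)\le1,\qquad1-\kappa(a)\le R^2a,\qquad a\kappa(a)\le R^{-2}\qquad(0\le a\le1).
\]
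\end{lemma}

\begin{theorem}\label{thm:rate}
Let $d,n\ge1$, $N\ge3$, and $0<L\le1$, and define $\Delta$ by~\eqref{eq:Delta}.
\begin{enumerate}[label=(\alph*),nosep]
\item Let $f$ and $g$ be continuous with $\|f-g\|_1\le\Delta/200$. For every method of effort $n$ and every event $E$ determined by its first $N$ steps, there are problems $Q^+$ and $Q^-$ with objectives $f$ and $g$, both satisfying~\eqref{eq:tail} and having bounded evaluations, such that $P_{Q^+}(E)-P_{Q^-}(E)\le2/N$.
\item There is a constant $C_d$ such that, if $N\ge C_d(n/L)^{2d+26}$, then $n$ evaluations at each of $\lfloor N/n\rfloor$ uniform points yield an estimate $\hat f$ with $\E\|\hat f-f\|_1\le40\Delta$ on every problem satisfying Assumptions~\ref{as:var} and~\ref{as:tail}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $D=\min\{n,\lceil2\log N\rceil\}$. Put $q=1$ if $D=n$, and $q=D/(8n)$ otherwise. Apply Lemma~\ref{lem:sym} with $D$ in place of $n$. Let $R'_\theta$ be the law of $\zeta Y/q$, where $Y\sim R_\theta$ and $\zeta$ is an independent Bernoulli$(q)$ coin. Its mean is $1$. Since $D^2/q\le8nD\le24n\min\{n,\log N\}$,
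\begin{equation}\label{eq:types}
\pi\{\theta:\operatorname{sd}(R'_\theta)>t\}\le\frac{36D}{t\sqrt q}\le\frac{180L}{t\Delta}\qquad(t>0).
\end{equation}
Write $c=(f+g)/2$ and $h=(f-g)/2$.

Consider first two idealized experiments. Draw $N$ independent blocks, where block $i$ has a type $\theta_i\sim\pi$ and $n$ conditionally independent values $Y'_{i,l}\sim R'_{\theta_i}$. The $l$th evaluation at the $i$th distinct point $x$ returns $c(x)\pm h(x)Y'_{i,l}$, with one sign for each experiment. Condition on the coins. If no block has more than $D$ successes, Lemma~\ref{lem:sym}(ii) shows that the array $(Y'_{i,l})$ has the same law as its negative. The exceptional event is empty if $D=n$. Otherwise its probability is at most
\[
N\binom nDq^D\le N(e/8)^D\le Ne^{-D}\le1/N.
\]
So the probabilities of $E$ in the two experiments differ by at most $1/N$.

We now realize the experiments by problems. Let $\e=1/(10N)$, and choose a finite set $\Theta_0$ with $\pi(\Theta_0)\ge1-\e/N$. Give the cells of level $\ell$ independent types. On a cell of type $\theta\in\Theta_0$, let $Q^\pm_x$ be the law of $c(x)\pm h(x)Y'$ with $Y'\sim R'_\theta$. On the other cells use $Y'=1$. These problems have objectives $f$ and $g$ and a common $\sigma$, and their evaluations are bounded independently of $\ell$ and the types.

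For large $\ell$, in each idealized experiment, distinct evaluation points lie in distinct cells with probability at least $1-\e$. All $N$ types lie in $\Theta_0$ with probability at least $1-\e$. Revealing the types of cells as they are visited couples the real and idealized executions, and gives
\[
\E_{\rm types}\bigl[P_{Q^+}(E)-P_{Q^-}(E)\bigr]\le1/N+4\e.
\]
For fixed $t$, the quantity $m\{\sigma>t\}$ is an average of $2^{d\ell}$ independent variables in $[0,1]$. By~\eqref{eq:types}, its mean is at most $180L\|h\|_1/(t\Delta)\le0.45L/t$. Only finitely many $t\in\{1,2,4,\ldots\}$ lie below the bound on $\sigma$. By Chebyshev's inequality, for large $\ell$ the event that $m\{\sigma>t\}\le L/(2t)$ at all these $t$ has probability at least $1-\e$. This event implies~\eqref{eq:tail}. Conditional on it, the expected difference is at most $(1/N+5\e)/(1-\e)\le2/N$, so some choice of types works.

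(b) Take $R$ and $W$ from Lemma~\ref{lem:weight}, and put
\[
\e=L/R,\qquad T_0=5R^2/\e,\qquad T=4RT_0/\e.
\]
Then $R\le1/\e\le n/L$ and $T\le20\e^{-5}$. From the evaluations $Y_1,\ldots,Y_n$ at $x$, form
\[
V=[Y_1]_T\;W\bigl(1\{|Y_2|>T_0\},\ldots,1\{|Y_n|>T_0\}\bigr).
\]
Its mean is $\kappa(a(x))\mu(x)$, where $a(x)=Q_x\{|y|>T_0\}$ and $\mu(x)$ is the mean of $[Y_1]_T$.

By Assumption~\ref{as:tail}, $\int_{\{\sigma\le u\}}(\sigma^2+f^2)\le2+2Lu$ for $u\ge1$. Hence
\[
\int a\le\frac L{T_0}+\frac{2+2LT_0}{T_0^2}\le\frac5{T_0},\qquad\text{so}\qquad\int(1-\kappa(a))|f|\le\e.
\]
On $\{\sigma\le T/R\}$ we use $|\mu-f|\le(\sigma^2+f^2)/T$. Elsewhere we use $|\mu|\le T_0+Ta$, which gives $\kappa(a)|\mu-f|\le2T_0+T/R^2$. Therefore
\[
\int\kappa(a)|\mu-f|\le\frac{2+2LT/R}{T}+\frac{LR}{T}\Bigl(2T_0+\frac T{R^2}\Bigr)\le3\e+\frac{4RT_0}{T}=4\e.
\]
Together these give $\|\kappa(a)\mu-f\|_1\le5\e$.

Use the coarsest level $\ell$ whose cells have diameter at most $\e$. It has $J\le(4\sqrt d/\e)^d$ cells. With $N'=\lfloor N/n\rfloor$ uniform points $X_i$ and corresponding values $V_i$, set $\hat f=(J/N')\sum_iV_i1\{X_i\in C\}$ on each cell $C$. Its mean is $\Pi_\ell(\kappa(a)\mu)$, and its variance is at most $J\sup V^2/N'$. Since $|\Pi_\ell f-f|\le\e$,
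\[
\E\|\hat f-f\|_1\le6\e+120\,\e^{-5}N^{1/4}\sqrt{2nJ/N}.
\]
The last term is at most $\e$ when $N\ge C_d(n/L)^{2d+26}$ and $C_d$ is large. Finally, $7\e\le7\sqrt{32}\,\Delta\le40\Delta$.
\end{proof}

We translate this into a statement about local minima. Fix $\omega\in(0,1/8]$. A local minimizer $x^*$ has \emph{depth at least $\gamma$} if $\cB(x^*;\omega)\subset\cD$ and $f\ge f(x^*)+\gamma$ on the boundary of this ball. A method \emph{resolves depth $\gamma$} if after $N$ steps it returns a finite list such that, on every problem satisfying Assumptions~\ref{as:f}--\ref{as:tail}, the following holds with probability at least $3/4$: each minimizer of depth at least $\gamma$ is within $\omega$ of the list, and each listed point is within $\omega$ of $X^*$. Let $\gamma^*(n,N)$ be the infimum of the depths resolved by methods of effort $n$.

\begin{theorem}\label{thm:depth}
There are $c,C>0$, depending only on $d$ and $\omega$, such that for $N\ge5$,
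\[
c\,\Delta^{1/(d+1)}\le\gamma^*(n,N)\le C\,\Delta^{1/(d+1)},
\]
where the upper bound requires $N\ge C_d(n/L)^{2d+26}$. In particular, $\inf_{N\ge5}\gamma^*(n,N)$ is of order $(L/n)^{1/(d+1)}$.
\end{theorem}

\begin{proof}
For the lower bound, let $\gamma=c\Delta^{1/(d+1)}$ with $c\le\omega/8$, and note that $\Delta\le1$. With $z=(1/2,0,\ldots,0)$, put
\[
f(x)=\e\|x\|^2,\qquad g(x)=f(x)-2\gamma\exp\bigl(-\|x-z\|^2/(16\gamma^2)\bigr).
\]
For small $\e>0$, both functions are $1$-Lipschitz and bounded by $1$. We have $\nabla g(x)=2\e x+\lambda(x)(x-z)$ with $\lambda>0$. The stationary points of $g$ therefore lie on the segment $[0,z]$, where they are the finitely many zeros of a nonzero analytic function of one variable. The outward derivative on each face of $\cD$ is positive. Thus $g$ satisfies Assumption~\ref{as:f}, as does $f$.

As $\e\to0$, a global minimizer of $g$ tends to $z$, and its depth tends to at least $2\gamma(1-e^{-4})$. Fix $\e$ so that this minimizer has norm above $2\omega$ and depth at least $\gamma$. Since $\|f-g\|_1=O(\gamma^{d+1})$, a small $c$ ensures $\|f-g\|_1\le\Delta/200$. Let $E$ be the event that all listed points are within $\omega$ of $0$. A method that resolves depth $\gamma$ gives $E$ probability at least $3/4$ for objective $f$ and at most $1/4$ for objective $g$. This contradicts Theorem~\ref{thm:rate}(a).

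For the upper bound, take $\hat f$ from Theorem~\ref{thm:rate}(b). With probability at least $3/4$, $\|\hat f-f\|_1\le160\Delta$. Among $1$-Lipschitz functions bounded by $1$, choose $\tilde f$ nearest to $\hat f$ in $L^1$, up to $\Delta$. Then $\|\tilde f-f\|_1\le321\Delta$. A $2$-Lipschitz function $u$ on $\cD$ with $|u|\le2$ exceeds half its maximum modulus on a set of measure at least a constant times $\|u\|_\infty^d$. Hence $\|\tilde f-f\|_\infty\le\beta:=C'\Delta^{1/(d+1)}$, where $C'$ depends only on $d$.

Consider the points $x$ with $\cB(x;\omega)\subset\cD$ and $\tilde f\ge\tilde f(x)+3\beta$ on $\partial\cB(x;\omega)$. They include every minimizer of depth at least $5\beta$. For each of them, $f>f(x)$ on $\partial\cB(x;\omega)$, so the ball contains a local minimizer. A finite $\omega$-net of this set therefore resolves depth $5\beta$.
\end{proof}

\section{Conclusion}
In dimension at least two, pointwise finite variance does not permit identifying all local minima with finitely many runs. Among Borel classes of noise profiles, a common envelope is exactly what must be added. The sampling effort plays different roles in different guarantees. It is immaterial asymptotically when an envelope is known. Without one, and with a known Lipschitz constant, the least effort that identifies all local minima is two. Under Assumption~\ref{as:tail}, resolving a small depth $\gamma$ within some finite budget takes effort of order $\max\{1,L\gamma^{-(d+1)}\}$.

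Our hard instances have noise laws that vary rapidly with $x$, and our algorithms were designed to establish sharpness, not for practical use. We have not treated common random numbers, the case $d=1$ of Theorem~\ref{thm:envelope}(b), or sharp finite-budget rates for tails other than~\eqref{eq:tail}.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Let $\mu_j(x)$ and $v_j(x)$ be the means of $[Y]_{T_j}$ and $[Y]_{T_j}^2$ at $x$. Round $\ell$ forms $2\ell2^{d\ell}$ averages of variables bounded by $T_\ell^2$. By Hoeffding's inequality, each misses its mean by more than $2^{-\ell}$ with probability at most $2\exp(-2^{\ell-1})$. So almost surely, for all large $\ell$ and all $j\le\ell$,
\[
|\hat\mu_{j,\ell}-\Pi_\ell\mu_j|\le2^{-\ell},\qquad|\hat v_{j,\ell}-\Pi_\ell v_j|\le2^{-\ell}.
\]
Put $M=\|f\|_\infty$ and $I_j=1\{\sigma>b_j\}$. The inequalities $|y-[y]_T|\le y^2/T$ and $|\mu_j|\le\sqrt{v_j}$ give
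\[
|\mu_j-f|\le(1+M^2)2^{-j}+I_j(\sqrt{v_j}+M).
\]
On a cell with $\hat v_{j,\ell}\le j$ we have $\Pi_\ell v_j\le j+1$. There, by the Cauchy--Schwarz inequality,
\[
|\hat\mu_{j,\ell}-f|\le2^{-\ell}+|\Pi_\ell f-f|+(1+M^2)2^{-j}+\sqrt{(j+1)\Pi_\ell I_j}+M\,\Pi_\ell I_j.
\]
Now $f$ is Lipschitz, and $\int\Pi_\ell I_j\le2^{-j}$ for large $j$. The right side therefore has integral $O(\sqrt j\,2^{-j/2})$, uniformly in $\ell\ge j$, and this is eventually at most $1/j$. The remaining cells contribute at most $m\{\hat v_{j,\ell}>j\}$ to $\rho$. This proves the first claim.

For fixed $j$, martingale convergence gives $\Pi_\ell v_j\to v_j\le\sigma^2+M^2$ almost everywhere. Hence $\limsup_\ell\alpha_{j,\ell}\le1/j+m\{\sigma^2+M^2\ge j\}$, which tends to zero as $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lead}]
For each leader $C$, choose $x\in C$ and let $U_C$ be the component containing $x$ of the relatively open set $\{f<f(x)+\delta\}$. A minimizer of $f$ over the closure of $U_C$ lies in $U_C$, so $U_C$ meets $X^*$. Every cell that meets $U_C$ has value at most $\tilde f(C)+3\delta$. Suppose that a leader $C$ precedes a leader $C'$ and that $U_C$ meets $U_{C'}$. The cells meeting the connected set $U_C\cup U_{C'}$ then contain a chain from $C'$ to $C$ with values at most $\tilde f(C')+3\delta$, which is impossible. So the sets $U_C$ are disjoint, and there are at most $|X^*|$ leaders.

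For small $\e$, the balls $\cB(x^*;\e)$ are disjoint and lie in $\cD$, and for some $\gamma>0$ we have $f\ge f(x^*)+\gamma$ on their boundaries. Put $\delta_0=\gamma/5$. Let $C$ be the first cell that meets $\cB(x^*;\e)$, so that $\tilde f(C)\le f(x^*)+\delta$. A cell meeting the boundary sphere has value at least $f(x^*)+\gamma-\delta>\tilde f(C)+3\delta$. Thus $C$ and every permitted chain from $C$ stay inside the ball, and $C$ is a leader. This accounts for $|X^*|$ leaders.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:well}]
Let $\beta$ be a smooth bump supported on $[1/4,1/2]$ that increases strictly to $1$ and then decreases strictly. Define $\phi(0)=0$ and $\phi'(r)=2r(c\beta(r-1/4)-2\beta(r))$, with $c>0$ chosen so that $\phi(3/4)=0$. Then $\phi\le0$ is supported on $[1/4,3/4]$. The derivative of $r^2+\phi(r)$ has exactly two positive zeros $r_1<r_2$, where $\beta=1/2$, and $r_2$ is a local minimizer.

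Let $\chi(s)=\exp(-s/(1-s))$ for $0\le s<1$ and $\chi(s)=0$ for $s\ge1$. In polar coordinates $x=ru$, put
\[
w(x)=\phi(r)\,\chi(\|u-v\|^2/\e^2),\qquad g(x)=\|x\|^2+w(x).
\]
The function $w$ is smooth and nonpositive, so $\nabla w=0$ wherever $w=0$. The only stationary point of $g$ in that set is the origin. Where $w<0$, the angular derivative vanishes only at $u=v$, which leaves $r_1v$ and $r_2v$. Since $g(ru)\ge r^2+\phi(r)$ with equality at $u=v$, the point $r_2v$ is a local minimizer. Near $\partial\cD$ we have $g=\|x\|^2$, so Assumption~\ref{as:f} holds. A trajectory for $\|x\|^2$ that starts outside the cone is radial and stays in $\{w=0\}$, so it is also the trajectory for $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Execute the method on all the problems with the same seed. Generate the $k$th evaluation in each by applying the quantile function to a common uniform variable. Flow runs depend only on the common objective. Outside an event of probability at most $\sum_{i>j}\e_i$, for every $i>j$ the execution on $Q^{i-1}$ makes no evaluation in $\cA_i$ during the first $N_j$ steps. By induction, the executions on all $Q^i$, $i\ge j$, then agree for $N_j$ steps. This common execution makes no evaluation in $\bigcup_{i>j}\cA_i$, so it is also the execution on $Q$.
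\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
We build independent variables $M_1,M_2,\ldots$ that eventually equal $1$, although their low moments are those of symmetric variables. The distribution $R_\theta$ is the law of a sum whose terms have means $M_j-M_{j-1}$.

\emph{Interpolation weights.} Put $B=4n-1$, $s_0=0$, and $s_k=\sin^2\frac{(2k-1)\pi}{2B}$ for $1\le k\le2n$. Then $B^{-2}\le s_1<\cdots<s_{2n}=1$. Let $\lambda_0,\ldots,\lambda_{2n}$ be the Lagrange basis polynomials for these nodes. For $k\ge1$,
\begin{equation}\label{eq:lag}
\lambda_k(s)=s\,\lambda_k'(0)\prod_{i\ge1,\ i\ne k}(1-s/s_i).
\end{equation}
Setting $s=s_k$ shows that $\lambda_k'(0)=(-1)^{k-1}w_k$ with $w_k>0$. Since $B$ is odd, $\sqrt s\,\sin(B\arcsin\sqrt s)$ is a polynomial of degree $2n$. It vanishes at $0$, equals $(-1)^{k-1}\sqrt{s_k}$ at $s_k$, and has derivative $B$ at $0$. Differentiating its interpolation formula at $0$ gives
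\begin{equation}\label{eq:bern}
\sum_{k=1}^{2n}w_k\sqrt{s_k}=B.
\end{equation}
(This is the classical extremal case of Bernstein's inequality.)

\emph{The types.} For $j\ge1$, put $T_j=2^jB^2$ and $c_{j,k}=\lambda_k(1/T_j)$. Since $1/T_j<s_1$, we have $c_{j,0}>0$, and~\eqref{eq:lag} gives $|c_{j,k}|\le w_k/T_j$ for $k\ge1$. Let $K_1,K_2,\ldots$ be independent, with $P(K_j=k)$ proportional to $|c_{j,k}|$. The normalizing sum is at least $\sum_kc_{j,k}=1$, so
\begin{equation}\label{eq:K}
P(K_j=k)\le w_k/T_j\qquad(k\ge1).
\end{equation}
By the Borel--Cantelli lemma, only finitely many $K_j$ are nonzero. The type $\theta=(K_j)$ thus ranges over a countable set. Define
\[
A_0=1,\quad M_0=0,\qquad A_j=T_js_{K_j},\quad M_j=\operatorname{sign}(c_{j,K_j})(1-A_j).
\]
If $K_j=0$, then $(A_j,M_j)=(0,1)$. Otherwise $1\le A_j\le T_j$ and $|M_j|=A_j-1$. In all cases, including $j=0$, we have $|M_j-1|\le A_j$.

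For $j\ge1$, odd $b$, and $a+b\le2n$, the moment $\E[A_j^aM_j^b]$ is proportional to
\[
\sum_kc_{j,k}(T_js_k)^a(1-T_js_k)^b=(T_js)^a(1-T_js)^b\Big|_{s=1/T_j}=0.
\]
Therefore
\begin{equation}\label{eq:flip}
\E\,p(A_j,M_j)=\E\,p(A_j,-M_j)\qquad\text{for every polynomial $p$ of total degree at most }2n.
\end{equation}

\emph{The distributions.} Given $\theta$, let $Z_1,Z_2,\ldots$ be independent, with $Z_j\in\{0,\pm2T_j\}$ and
\begin{equation}\label{eq:Z}
P(Z_j=\pm2T_j\mid\theta)=\frac{A_{j-1}+A_j\pm(M_j-M_{j-1})}{4T_j}.
\end{equation}
These two numbers are nonnegative because $|M_i-1|\le A_i$. Their sum is at most $1$ because $A_{j-1},A_j\le T_j$. Moreover,
\[
\E[Z_j\mid\theta]=M_j-M_{j-1},\qquad\E[Z_j^2\mid\theta]=2T_j(A_{j-1}+A_j).
\]
For each type, $Z_j$ vanishes identically for large $j$. Let $R_\theta$ be the law of $\sum_jZ_j$. It has finite support and mean $\lim_jM_j-M_0=1$, which is (i).

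\emph{Symmetry.} Take $n$ conditionally independent copies $(Z_{j,i})_{j\ge1}$, $1\le i\le n$, and fix $J$. Given $\theta$, the probability that $(Z_{j,i})_{j\le J,\,i\le n}$ equals an array $z$ is a product of $nJ$ affine functions of the pairs $(A_j,M_j)$. Each pair enters only the factors for scales $j$ and $j+1$, so the product has degree at most $2n$ in that pair. By independence and~\eqref{eq:flip}, its expectation is unchanged if we negate $M_1,\ldots,M_J$ one at a time. By~\eqref{eq:Z} and $M_0=0$, this turns the polynomial for $z$ into the polynomial for $-z$. As $J$ is arbitrary, the whole array has the same law as its negative. Summing over $j$ proves (ii).

\emph{The tail.} Put $S=\sum_{j\ge1}T_jA_j=\sum_{j\ge1}T_j^2s_{K_j}$. The second moment of $R_\theta$ is at most
\[
1+\sum_{j\ge1}2T_j(A_{j-1}+A_j)=1+4B^2+6S\le5B^2+6S.
\]
For every $y>0$ we have $\sum_{j\in\mathbb Z}\min\{2^jy,1/(2^jy)\}\le3$. Combining this with~\eqref{eq:K} and~\eqref{eq:bern} gives, for $u>0$,
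\[
P(S>u^2)\le\sum_j\E\min\Bigl\{1,\frac{T_j^2s_{K_j}}{u^2}\Bigr\}
\le\sum_{k\ge1}w_k\sum_j\min\Bigl\{\frac1{T_j},\frac{T_js_k}{u^2}\Bigr\}
\le\frac3u\sum_{k\ge1}w_k\sqrt{s_k}=\frac{3B}u.
\]
If $t\ge5B$, a second moment above $t^2$ forces $S>2t^2/15$, which has probability at most $9B/t\le36n/t$. If $t<5B$, then $36n/t>1$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
For $n=1$ take $R=W=1$. Otherwise put
\[
D=\min\bigl\{n-1,\lceil\tfrac18\log N\rceil\bigr\},\qquad G=\lfloor(n-1)/D\rfloor,\qquad R=D\sqrt G.
\]
Then $1\le R\le n$. Also $G\ge n/(4D)$ and $D\ge\min\{n,\log N\}/8$, which gives the lower bound on $R^2$.

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Define the Fej\'er polynomial $\Phi$ and the polynomial $\Psi$ by
\[
\Phi(s)=\frac{1-\mathsf T_D(1-2s)}{2D^2s},\qquad\Psi(s)=(1-s)\Phi(s)=\sum_{i=0}^D\psi_is^i.
\]
For $s=\sin^2\vartheta$,
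\[
\Phi(s)=\frac{\sin^2D\vartheta}{D^2\sin^2\vartheta}=1-\frac2{D^2}\sum_{i,l=1}^D\sin^2((i-l)\vartheta)\ge1-\frac{D^2-1}3\,s.
\]
Hence, on $[0,1]$, we have $0\le\Psi\le1$, $1-\Psi(s)\le D^2s$, and $D^2s\Psi(s)\le1-s$. All roots of $\Psi$ are real and positive, so its coefficients alternate in sign. Consequently
\[
\sum_i|\psi_i|=\Psi(-1)\le\mathsf T_D(3)\le6^D\le6N^{1/4}.
\]

Form $D$ disjoint groups of $G$ bits, and let $I_i$ indicate that group $i$ contains a one. Put $W=\sum_{i=0}^D\psi_iI_1\cdots I_i$. Then $|W|\le6N^{1/4}$, and $\kappa(a)=\Psi(s)$ with $s=1-(1-a)^G$. The inequality $s\le Ga$ gives $1-\kappa(a)\le R^2a$. The inequality $Ga(1-s)\le s$ gives $a\kappa(a)\le R^{-2}$.
\end{proof}

\end{document}
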